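# WEAK INVERSE DERIVATIVES WITHOUT LINEAR SURJECTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $1<p<\infty$ and $\beta>1$, and let $Y$ be any separable Banach space. A mapping of $\ell_p$ onto $Y$ is constructed which has modulus of continuity $O(h\log^\beta(1/h))$ on bounded sets and a uniformly bounded weak Gâteaux inverse derivative at every point. The open mapping theorem of Bian and Webb applies to it, even with the positive cone as constraint, although $Y$ need not be a linear quotient of $\ell_p$. When $Y=\ell_1$, such a mapping can exist only if $\beta>1/p$ and $\beta\geqslant1/2$, so no exponent below 1 serves for all $p$. An application to constrained controllability is given.

## 1. *Introduction*

Open mapping theorems for nonlinear mappings usually start from a surjective linear operator, such as a derivative. Welsh [**13**] and Bian and Webb [**6**] assume less. At each point $x$, every vector $y$ of the target is to be obtained, exactly or with a relative error $\gamma<1$, as a one-sided derivative in some direction $\Gamma(x)y$, where $\Gamma(x)$ is bounded but need not be linear. In [**6**] this gives openness at a linear rate for Lipschitz mappings on closed sets and for closed mappings on closed convex cones.

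We ask whether this hypothesis still conceals a linear surjection. For instance, which spaces can be the target when the domain is $\ell_2$? For Lipschitz mappings of the whole space, only isomorphs of Hilbert spaces occur, by a theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [**3**].

In this paper we show that a logarithmic loss of regularity removes every restriction except separability. For $1<p<\infty$, $\beta>1$ and any separable Banach space $Y$, we construct $f:\ell_p\to Y$ which has a uniformly bounded inverse derivative with $\gamma=0$, and modulus of continuity $O(h\log^\beta(1/h))$ on bounded sets. The positive cone may be imposed as a constraint. We also show that $Y=\ell_1$ requires $\beta>1/p$ and $\beta\geqslant1/2$. Thus 1 is the critical exponent for the family of all $\ell_p$. We do not determine the best exponent for a fixed $p$, nor settle the case $\beta=1$.

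Several kinds of nonlinear surjection onto arbitrary separable spaces are known. Bates [**2**] constructed $C^1$ Lipschitz surjections from any infinite-dimensional space, but by [**3**] these cannot in general be open at a linear rate. The Mazur map $\ell_p\to\ell_1$ (see [**5**, Chapter 9]), followed by a linear quotient map, is open, but near the origin only at the rate $r^p$. Johnson, Lindenstrauss, Preiss and Schechtman [**8**] obtained Lipschitz mappings which are open at a linear rate, but their domain must contain $\ell_1$. For the domain $\ell_p$ and the target $\ell_1$, even openness at a linear rate with the above modulus appears to be new. An inverse derivative demands more, since each velocity must be realized along a straight ray.

The construction starts by inverting the tree embeddings of Bourgain [**7**] and Matoušek [**11**]. The lower bounds adapt known arguments from [**3**, **4**, **9**, **10**]. As an application, we obtain nonlinear systems which are exactly controllable under a cone constraint, in spaces where no linear system is exactly controllable.

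## 2. *Preliminaries*

All spaces are real Banach spaces, and $B_X(x,r)$ is the open ball in $X$ with centre $x$ and radius $r$. For $\beta\geqslant0$, we call $f$ *$\beta$-log-Lipschitz* on a set $S$ if there is $C$ such that

$$\|f(x)-f(x')\|\leqslant Ch\log^\beta(1/h)\quad\text{whenever }x,x'\in S,\ \|x-x'\|\leqslant h\leqslant\tfrac12 .$$

DEFINITION 2.1. Let $f:D\subset X\to Y$ and $\gamma\geqslant0$. A mapping $\Gamma(x):Y\to X$ is a *$\gamma$-G inverse derivative* of $f$ at $x\in D$ if, for each $y\in Y$, the point $x+\lambda\Gamma(x)y$ lies in $D$ for small $\lambda>0$ and

$$\|f(x+\lambda\Gamma(x)y)-f(x)-\lambda y\|\leqslant\lambda\gamma\|y\|+o(\lambda)\quad\text{as }\lambda\downarrow0 .$$

It is *bounded by $M$* if $\|\Gamma(x)y\|\leqslant M\|y\|$ for all $y$.

REMARK 2.2. This is the notion of [**6**, Definition 2.1], with the error vector allowed to depend on $\lambda$ as in [**6**, Remark 2.3]. The strongest case, $\gamma=0$, is the weak Gâteaux inverse derivative of [**13**].

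LEMMA 2.3 ([**6**, Theorem 3.8]). *Let $K\subset X$ be a closed convex cone, $x_0\in K$, $\delta>0$ and $\gamma<1$. Let $f:K\to Y$ have closed graph and a $\gamma$-G inverse derivative at each point. If, for $x\in K\cap B_X(x_0,\delta)$, $\Gamma(x)$ is bounded by $M>0$ and takes its values in $K$, then*

$$f(K\cap B_X(x_0,\delta))\supset B_Y(f(x_0),(1-\gamma)\delta/M).$$

The following observation explains our question.

PROPOSITION 2.4. *Let $X$ be separable and let $Y$ have the Radon–Nikodým property. Suppose that a Lipschitz mapping $f$ from a nonempty open subset of $X$ into $Y$ has a bounded $\gamma$-G inverse derivative at each point, with $\gamma<1$. Then there is a bounded linear surjection of $X$ onto $Y$.*

*Proof.* The mapping is Gâteaux differentiable at some point $x$ [**5**, Theorem 6.42]. There $\|Df(x)\Gamma(x)y-y\|\leqslant\gamma\|y\|$ for all $y$, and successive approximation shows that $Df(x)$ is onto. □

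## 3. *Mappings onto arbitrary separable spaces*

For the construction we fix $p\in(1,\infty)$ and $\beta>1$. Put $q=p/(p-1)$ and $b=\beta-1/q$, so that $bp>1$. Let $\psi(0)=0$ and, for $T>0$,

$$L(T)=(A^2+\log^2T)^{1/2},\qquad\psi(T)=T^{1/q}L(T)^{-b}.$$

Since $T\psi'(T)/\psi(T)=1/q-bL(T)^{-2}\log T$, we can fix a large $A$ and constants $\kappa,c_0>0$ such that

$$\kappa\leqslant T\psi'(T)/\psi(T)\leqslant1-\kappa,\qquad|(\psi'/\psi)'(T)|\leqslant c_0T^{-2}.\tag{3.1}$$

In particular, $\psi(T)$ increases and $\psi(T)/T$ decreases. Define

$$\Omega(T)=\int_0^T\frac{dS}{\psi(S)},\qquad\eta(T)=\int_0^T\Big(\frac{\psi(S)}S\Big)^pdS=\int_0^T\frac{dS}{SL(S)^{bp}}.$$

The function $\Omega$ is concave. As $bp>1$, the function $\eta$ is bounded and tends to 0 at 0. By (3.1),

$$\Omega(T)\leqslant\frac T{\kappa\psi(T)},\qquad\int_T^\infty\frac{\psi(S)}{S^2}\,dS\leqslant\frac{\psi(T)}{\kappa T}.\tag{3.2}$$

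We also fix $k=24(2c_0+1)4^p$.

An *array* is a family $a=(\xi_i,z_i)_{i\in I}$ of pairs of nonnegative numbers with $\|a\|^p=\sum(\xi_i^p+z_i^p)<\infty$. The ordered index set $I$ is finite, or is $\mathbb N$, or is $\mathbb N$ followed by a second copy $\mathbb N'$. Writing $u_i=\xi_i+z_i$, we put

$$H_i=kz_i^p+\sum_{l\geqslant i}u_l^p,\qquad R_i=\sup_{l\geqslant i}H_l,\qquad w_i(a)=\Omega(R_i)-\Omega(R_{i+1}),$$

with $R_{i+1}=0$ if $i$ is the last index. The *weights* $w_i(a)$ are nonnegative and summable. A zero entry has weight zero, and inserting or deleting zero entries does not alter the other weights.

One may regard the weights as the lengths of consecutive edges of a path in a tree. If $z$ and $L$ are omitted, then $u_i$ is comparable with $w_i^{1/p}(\sum_{l\geqslant i}w_l)^{1/q}$, which is essentially the coordinate used in [**11**]. The convergence of $\eta$ corresponds to Tessera's condition for tree embeddings [**12**]. The term $kz_i^p$ is there to deal with straight rays: it allows one late entry to annul the weights of many small entries before it.

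LEMMA 3.1. *For each $r>0$, the mapping $a\mapsto(w_i(a))\in\ell_1(I)$ is $\beta$-log-Lipschitz on $\{\|a\|\leqslant r\}$, with a constant independent of $I$.*

*Proof.* The weights of finite truncations of an array converge to those of the array. By Fatou's lemma we may therefore take $I=\{1,\dots,N\}$. For $0<h\leqslant1/2$ let

$$W_i(a)=\Omega(R_i+h^p)-\Omega(R_{i+1}+h^p).$$

By concavity $0\leqslant W_i\leqslant w_i$. Summing over $i$ and using (3.2), we get

$$\|w(a)-W(a)\|_1\leqslant\Omega(h^p)\leqslant\kappa^{-1}hL(h^p)^b .$$

Since $b<\beta$, it suffices to show that $W$ has Lipschitz constant $O(\log^\beta(1/h))$ on the convex set $\{\|a\|\leqslant r\}$. As $W$ is locally Lipschitz, we need only bound its derivative almost everywhere.

For $i<l$, the difference $H_i-H_l$ is strictly increasing in $z_i$, so the $H_i$ are distinct at almost every point. Near such a point $R_i=H_{m(i)}$, where $m(i)\geqslant i$ is nondecreasing in $i$. Regard the $H_i$ as linear functions of the variables $u_n^p$ and $kz_n^p$. The derivative of $\Omega(R_i+h^p)$ with respect to one of these variables is $1/\psi(R_i+h^p)$ for $i$ in an interval, namely $\{i:m(i)\leqslant n\}$ or $\{i:m(i)=n\}$, and is zero for other $i$. On the interval it is nondecreasing in $i$ and at most $1/\psi(U_n+h^p)$, where $U_n=\sum_{l\geqslant n}u_l^p$. The corresponding derivative of $W$ thus has $\ell_1$-norm at most $2/\psi(U_n+h^p)$.

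The chain rule and Hölder's inequality now give

$$\|DW(a)\|^q\leqslant C\sum_n\frac{u_n^p}{\psi(U_n+h^p)^q}\leqslant C\int_{h^p}^{h^p+(2r)^p}\frac{L(T)^{bq}}T\,dT\leqslant C_r\log^{bq+1}(1/h).$$

Since $bq+1=\beta q$, the lemma follows. □

Next we describe the entries which will be appended to a given array. Choose $1=t_0>t_1>\dots>0$, with $t_j\leqslant t_{j-1}/2$, decreasing so fast that

$$2^jL(t_{j-1}^p)^{-b}\to0,\qquad2^{jp}\eta((k+2)t_{j-1}^p)\to0 .$$

For $t\in(t_J,t_{J-1}]$ put $\sigma=\sigma(t)=(2^{-J}t)^p$. Then, as $t\to0$,

$$t\psi(\sigma)=o(\sigma),\qquad t^p\eta((k+2)\sigma)=o(\sigma).\tag{3.3}$$

For $j\geqslant1$ and $t\in[0,1]$ let $s_j(t)=2^{-j}(t-t_j)^+$ and

$$F=\sum_js_j^p,\quad G_j=ks_j^p+\sum_{l\geqslant j}s_l^p,\quad V_j=\sup_{l\geqslant j}G_l,\quad m_j=\Omega(V_j)-\Omega(V_{j+1}).$$

Thus the $m_j(t)$ are the weights of the array $(0,s_j(t))_j$. We write $V=V_1$ and $\rho=(\Omega\circ V)'=V'/\psi(V)$.

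The $G_j$ are $C^1$ and uniformly Lipschitz, and they satisfy $tG_j'\geqslant pG_j$. For $t>0$, each supremum $V_j(t)$ is positive and is attained at some $l$. If $V_j'(t)$ exists, it equals $G_l'(t)$. For $t\in(t_J,t_{J-1}]$ we have $s_j(t)=0$ when $j<J$, and $s_{J+1}(t)\geqslant2^{-J}t/4$. Hence, almost everywhere,

$$F\leqslant2\sigma,\quad tF'\leqslant2p\sigma,\quad24\sigma\leqslant k4^{-p}\sigma\leqslant V\leqslant(k+2)\sigma,\quad tV'\geqslant pV.\tag{3.4}$$

In particular $\rho\geqslant p\sigma/(t\psi(\sigma))$, which tends to infinity as $t\to0$.

LEMMA 3.2. *Each $m_j$ is continuous and nondecreasing, $m_j(0)=0$, and $\sum_jm_j'=\rho$ almost everywhere.*

*Proof.* Clearly $m_j$ is continuous, vanishes at 0, and is locally Lipschitz on $(0,1]$. Let $t\in(0,1)$ be a point at which $V_j$ and $V_{j+1}$ are differentiable. If $m_j(t)=0$, then $m_j'(t)=0$. Otherwise $t>t_j$ and, at $t$, we have $V_j=G_j>G_l=V_{j+1}$ for some $l>j$.

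Put $\mu=p/(t-t_l)$. The logarithmic derivative $p/(t-t_i)$ of $s_i^p$ is at least $\mu$ for $j\leqslant i\leqslant l$, and at most $\mu$ for $i\geqslant l$. Therefore

$$G_l'\leqslant\mu G_l,\qquad(G_j-G_l)'\geqslant\mu(G_j-G_l),$$

and so $G_j'/G_j\geqslant G_l'/G_l\geqslant0$. As $T/\psi(T)$ increases, it follows that $m_j'(t)\geqslant0$. Finally, the series $\sum m_j=\Omega\circ V$ of monotone functions may be differentiated termwise almost everywhere. □

The next lemma is the main step. It provides a ray along which the appended weights grow fast enough to compensate for all changes in the old weights, with a fixed amount to spare.

LEMMA 3.3. *There is $\tau\in(0,1/2]$ with the following property. Given an array $a=(\xi_n,z_n)_{n\in\mathbb N}$, there are $v_n\geqslant0$ with $\sum v_n^p\leqslant(k+1)^{p-1}\sup\eta$ such that the array $\bar a(t)$, with entries $(\xi_n+tv_n,z_n)$ on $\mathbb N$ and $(0,s_j(t))$ on $\mathbb N'$, has weights $\bar w_n(t)=w_n(\bar a(t))$ satisfying*

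$$\sum_{n\in\mathbb N}|\bar w_n'(t)|\leqslant\rho(t)-\tfrac12\quad\text{for almost every }t\in(0,\tau).\tag{3.5}$$

*Proof.* Let $T_n$ be the numbers $R_n$ of the array $a$, so that $T_n\downarrow0$. Put $d_n=\psi(T_n)-\psi(T_{n+1})$. Since $\psi(T)/T$ decreases,

$$d_n\leqslant(T_n-T_{n+1})\psi(T_n)/T_n\quad\text{if }T_n>0.\tag{3.6}$$

If $d_n=0$, let $v_n=0$. If $d_n>0$, then $T_n=H_n$ and

$$0<T_n-T_{n+1}\leqslant H_n-H_{n+1}\leqslant(k+1)u_n^p,$$

and we let $v_n=d_n/(pu_n^{p-1})$. In this case $v_n^p=(v_n/u_n)^{p-1}d_n/p$. From (3.6) we obtain, in turn,

$$\frac{v_n}{u_n}\leqslant(k+1)\frac{\psi(T_n)}{T_n}\ \text{ if }d_n>0,\qquad\sum_{l\geqslant n}v_l^p\leqslant(k+1)^{p-1}\eta(T_n)\ \text{ for all }n.\tag{3.7}$$

The function $\Delta_n(t)=(u_n+tv_n)^p-u_n^p$ is convex, with $\Delta_n(0)=0$ and $\Delta_n'(0)=d_n$. Put

$$S_n(t)=T_n+F(t)+\sum_{l\geqslant n}\Delta_l(t).$$

These functions are $C^1$ and decrease to $F$ as $n\to\infty$. We claim that, for the array $\bar a(t)$,

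$$R_n=\max\{S_n(t),V(t)\},\qquad n\in\mathbb N.\tag{3.8}$$

Indeed, the indices in $\mathbb N'$ contribute $V(t)$ to the supremum. For $m\geqslant n$ in $\mathbb N$, the number $H_m$ has increased by $F+\sum_{l\geqslant m}\Delta_l$, and so is at most $S_n$. If $T_n>0$, equality holds for the last $m$ with $T_m=T_n$, because $\Delta_l=0$ for $n\leqslant l<m$. If $T_n=0$, equality holds for $m=n$. This proves (3.8). In particular, each $\bar w_n$ is locally Lipschitz on $(0,1]$.

From now on $t$ is small, and is a point at which $V$ and all the functions (3.8) are differentiable. All constants, $o$-terms and smallness conditions below depend only on $p$, $\beta$ and $(t_j)$.

We have $\Delta_l'\leqslant2^p(d_l+pt^{p-1}v_l^p)$. If $T_n\leqslant V$, then (3.3), (3.4) and (3.7) give

$$\sum_{l\geqslant n}\Delta_l\leqslant t\sum_{l\geqslant n}\Delta_l'\leqslant C\big(t\psi(V)+t^p\eta(V)\big)=o(\sigma).$$

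Consequently

$$S_n-T_n\leqslant3\sigma\quad\text{and}\quad S_n'\leqslant3p\sigma/t\leqslant V'/2\qquad\text{whenever }T_n\leqslant V.\tag{3.9}$$

Since $F<V$, the indices with $S_n>V$ form a finite set $\{1,\dots,N\}$, and $\bar w_n'=0$ for $n>N$. If $N=0$, then (3.5) holds because $\rho$ is large. Suppose that $N\geqslant1$. Then $T_{N+1}\leqslant S_{N+1}\leqslant V$. Also, either $T_N>V$ or, by (3.9), $T_N>V-3\sigma$. In both cases

$$T_N\geqslant V/2\geqslant\tfrac12k4^{-p}\sigma.\tag{3.10}$$

For $n\leqslant N$, the numbers $\varepsilon_n=t\psi(T_n)/T_n$ therefore satisfy $\varepsilon_n\leqslant t\psi(\sigma)/\sigma=o(1)$. When $d_n>0$ we have $\Delta_n'=d_n(1+tv_n/u_n)^{p-1}$. By (3.7),

$$0\leqslant\Delta_n'-d_n\leqslant C\varepsilon_nd_n\leqslant d_n,\qquad n\leqslant N.\tag{3.11}$$

Write

$$D_n=S_n-T_n,\qquad E_n=S_n'-\psi(T_n)=F'+\sum_{l\geqslant n}(\Delta_l'-d_l).$$

Both are nonnegative and nonincreasing in $n$. Applying (3.9) at $N+1$ and then (3.11), we get

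$$D_n\leqslant3\sigma+2t\psi(T_n),\qquad n\leqslant N.\tag{3.12}$$

For $n\leqslant N$ let

$$r_n=\frac{S_n'}{\psi(S_n)}=\frac{\psi(T_n)}{\psi(T_n+D_n)}+\frac{E_n}{\psi(S_n)}.$$

Then $\bar w_n'=r_n-r_{n+1}$ for $n<N$, and $\bar w_N'=r_N-\rho$. We need three estimates.

First, by (3.10) and (3.12),

$$r_1\geqslant\frac{\psi(T_1)}{\psi(S_1)}\geqslant\frac{T_1}{S_1}\geqslant1-\frac{D_1}{T_1}\geqslant1-\frac{6\cdot4^p}k-o(1).$$

Secondly, (3.9) and (3.11) give $E_N\leqslant d_N+S_{N+1}'\leqslant\psi(T_N)+V'/2$. Hence $r_N\leqslant2+\rho/2\leqslant\rho$, that is, $\bar w_N'\leqslant0$.

Thirdly, let $n<N$ and $g(T)=\psi(T)/\psi(T+D_{n+1})$. Since $D_n\geqslant D_{n+1}$, $E_{n+1}\geqslant0$ and $S_n\geqslant\max\{S_{n+1},T_n\}$,

$$r_n-r_{n+1}\leqslant g(T_n)-g(T_{n+1})+\frac{\Delta_n'-d_n}{\psi(T_n)}.$$

By (3.1), $|g'(T)|\leqslant c_0D_{n+1}T^{-2}$. We bound $D_{n+1}$ by (3.12), and the last term by (3.11) and (3.6), to obtain

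$$r_n-r_{n+1}\leqslant\int_{T_{n+1}}^{T_n}\frac{3c_0\sigma+Ct\psi(T)}{T^2}\,dT.$$

By (3.2) and (3.10) it follows that

$$\sum_{n<N}(\bar w_n')^+\leqslant\frac{3c_0\sigma}{T_N}+\frac{C\varepsilon_N}\kappa\leqslant\frac{6c_04^p}k+o(1).$$

Combining the three estimates with the choice of $k$, we find

$$\sum_n|\bar w_n'|=\rho-r_1+2\sum_n(\bar w_n')^+\leqslant\rho-\tfrac34+o(1).$$

This proves (3.5) for a sufficiently small $\tau$. □

We can now prove the main result.

THEOREM 3.4. *Let $1<p<\infty$ and $\beta>1$, and let $K$ be the positive cone of $\ell_p$. There is $M=M(p,\beta)$ such that, for every separable Banach space $Y$, some mapping $f:\ell_p\to Y$ has the following properties:*

(i) *$f$ is $\beta$-log-Lipschitz on each bounded set;*

(ii) *at every $x\in\ell_p$, $f$ has a $0$-G inverse derivative $\Gamma(x)$ bounded by $M$;*

(iii) *$\Gamma(x)Y\subset K$ for every $x\in K$.*

*Proof.* By a *path* we mean a 1-Lipschitz, eventually constant mapping $\varphi:[0,\infty)\to Y$ with $\varphi(0)=0$. As $Y$ is separable, there is a countable set $\mathcal P$ of polygonal paths which is uniformly dense in the set of all paths. Let $(\varphi_n,\delta_n)_{n\geqslant1}$ list each element of $\mathcal P\times\{2^{-j}t_j:j\geqslant1\}$ infinitely often.

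Group the coordinates of $x\in\ell_p$ in pairs, $x=(\xi_n,\zeta_n)_n$, and define

$$a(x)=\big(|\xi_n|,(|\zeta_n|-\delta_n)^+\big)_n,\qquad f(x)=\sum_n\varphi_n\big(w_n(a(x))\big).$$

The series converges absolutely. The mapping $x\mapsto a(x)$ is 1-Lipschitz and $a(0)=0$, so (i) follows from Lemma 3.1.

Since $f$ is invariant under changes of sign of the coordinates, it remains to consider $x\in K$. Fix $y\in Y$ with $\|y\|=1/2$, and apply Lemma 3.3 to $a(x)$.

We first find the paths which the appended entries ought to carry. Put

$$P(t)=f(x)+ty-\sum_n\varphi_n(\bar w_n(t)),\qquad0\leqslant t\leqslant\tau.$$

Then $P(0)=0$, and $P$ is continuous by Lemma 3.1. Each $\varphi_n\circ\bar w_n$ is locally Lipschitz on $(0,\tau]$ and takes its values in a finite-dimensional subspace. As $\rho$ is integrable, (3.5) shows that $P(t)=\int_0^te$ for a Bochner integrable function $e$ with $\|e\|\leqslant\rho$ almost everywhere.

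Let $P_j(t)=\int_0^t(m_j'/\rho)e$. By Lemma 3.2, $\sum P_j=P$ and

$$\|P_j(t)-P_j(s)\|\leqslant m_j(t)-m_j(s),\qquad0\leqslant s\leqslant t\leqslant\tau.$$

Hence $P_j=\pi_j\circ m_j$ for some path $\pi_j$, and

$$\sum_n\varphi_n(\bar w_n(t))+\sum_j\pi_j(m_j(t))=f(x)+ty,\qquad0\leqslant t\leqslant\tau.\tag{3.13}$$

Next we place the appended entries inside $\mathbb N$. Let $v=(v_n,0)_n\in K$ and $\alpha_j=2^{-j-1}t_j^2$. Choose $n_1<n_2<\dots$ such that

$$\delta_{n_j}=2^{-j}t_j,\qquad\|\varphi_{n_j}-\pi_j\|_\infty\leqslant\alpha_j,$$

and such that the tails of $x$ and of $v$ from the index $n_j$ onwards have norm at most $\alpha_j$. Let $\bar v$ be obtained from $v$ by putting $2^{-j}$ in the coordinate $\zeta_{n_j}$, for every $j$. Then $\bar v\in K$ and

$$\|\bar v\|^p\leqslant1+(k+1)^{p-1}\sup\eta=:(M/2)^p.$$

Let $0<t\leqslant\min\{\tau,1/4\}$, and take $J$ with $t_J/2<t\leqslant t_{J-1}/2$. For $j<J$ we have $s_j(t)=0$ and $\zeta_{n_j}+2^{-j}t\leqslant\delta_{n_j}$. Thus $a(x+t\bar v)$ and $\bar a(t)$ agree at all indices $n<n_J$.

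Let $x^*$ be obtained from $x+t\bar v$ by subtracting the tail of $x+tv$ from $n_J$ onwards. Let $a^*$ be obtained from $\bar a(t)$ by replacing the entries with $n\in\mathbb N$, $n\geqslant n_J$, by zero. Then

$$\|x+t\bar v-x^*\|\leqslant2\alpha_J\leqslant4t^2,\qquad\|\bar a(t)-a^*\|\leqslant4t^2.$$

From $n_J$ onwards, the array $a(x^*)$ has the entry $(0,s_j(t))$ at each $n_j$ and is zero elsewhere. So $a(x^*)$ and $a^*$ have the same nonzero entries in the same order, and these entries have the same weights. We apply Lemma 3.1 twice, with $r=\|x\|+M$, and compare with (3.13). This gives

$$\|f(x+t\bar v)-f(x)-ty\|\leqslant C_rt^2\log^\beta(1/t)+\sum_{j\geqslant J}\alpha_j=o(t).$$

Set $\Gamma(x)(cy)=c\bar v$ for $c\geqslant0$. Doing this for each $y$ of norm $1/2$ gives (ii) and (iii). □

COROLLARY 3.5. *Suppose that $X$ has some $\ell_p$, $1<p<\infty$, as a linear quotient, that $Y$ is separable and that $\beta>1$. Then there is $f:X\to Y$, $\beta$-log-Lipschitz on bounded sets, which has at every point a $0$-G inverse derivative bounded by a fixed $M$. In particular,*

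$$f(B_X(x,r))\supset B_Y(f(x),r/M)\quad\text{for all }x\in X,\ r>0 .$$

*Proof.* Compose the mapping of Theorem 3.4 with the linear quotient map, and lift each direction by the linear open mapping theorem. The inclusion follows from Lemma 2.3 with $K=X$. □

REMARK 3.6. The corollary covers infinite-dimensional Hilbert spaces and $L_p(0,1)$ for $1<p<\infty$. A continuous mapping on $\ell_2$ with a uniformly bounded $0$-G inverse derivative is onto, so the possible targets are exactly the separable spaces. The restriction to bounded sets cannot be removed: if $X$ is a Hilbert space and $f$ is uniformly continuous on all of $X$, then $Y$ is isomorphic to a Hilbert space [**3**].

REMARK 3.7. If $Y$ is not a linear quotient of $X$, then $f$ is nowhere Gâteaux differentiable, since a derivative would be onto. Thus Lemma 2.3 applies to these mappings, while no theorem that assumes a surjective bounded linear operator from $X$ to $Y$ does.

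Finally, we show that a power of the logarithm is necessary. The first part of the proof is the fork argument of [**4**, **9**, **10**], applied at all scales. The second is a midpoint argument of the kind used in [**3**, Theorem 2.3].

THEOREM 3.8. *Let $1<p<\infty$ and $\beta\geqslant0$. Suppose that the hypotheses of Lemma* 2.3 *hold with $X=\ell_p$, $Y=\ell_1$ and any closed convex cone $K$. If $f$ is $\beta$-log-Lipschitz on $K\cap B_X(x_0,\delta)$, then $\beta>1/p$ and $\beta\geqslant1/2$.*

*Proof.* Put $M'=2M/(1-\gamma)$. By Lemma 2.3, whenever $x\in K$, $y\in\ell_1$ and $\|x-x_0\|+M'\|y\|<\delta$, there is $x'\in K$ with

$$f(x')=f(x)+y,\qquad\|x'-x\|\leqslant M'\|y\|.\tag{3.14}$$

For large $i$, let $h_i=2^{-i}$ and $K_i=\{x\in K:\|x-x_0\|+M'h_i<\delta\}$. Call $\mu\in(0,M']$ *admissible for $i$* if, for every $x\in K_i$ and every $N$, there is $x'\in K$ such that $\|x'-x\|\leqslant\mu h_i$ and $f(x')-f(x)$ has norm $h_i$ and finite support beyond $N$. By (3.14), $M'$ is admissible for every $i$.

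Suppose that $\mu$ is admissible for $i$. Given $x\in K_{i-1}$ and $N$, choose $x'$ as above. Then $x'\in K_i$. So there are $x_n\in K$, $n\geqslant1$, with $\|x_n-x'\|\leqslant\mu h_i$, such that the vectors $f(x_n)-f(x')$ have norm $h_i$ and disjoint finite supports beyond that of $f(x')-f(x)$.

For $n\neq m$ we have $\|f(x_n)-f(x_m)\|=2h_i$. The log-Lipschitz condition gives $\|x_n-x_m\|\geqslant2ci^{-\beta}h_i$, with $c>0$ independent of $i$. Passing to a subsequence, we may suppose that $x_n\to z$ weakly and that $\|x_n-z\|\to d\geqslant ci^{-\beta}h_i$. In $\ell_p$ this implies $\|x_n-u\|^p\to\|z-u\|^p+d^p$ for every $u$. Hence $\|z-x'\|^p\leqslant(\mu h_i)^p-d^p$, and

$$\lim_n\|x_n-x\|^p\leqslant2^{p-1}\big(\|z-x'\|^p+\|x'-x\|^p\big)+d^p\leqslant(\mu h_{i-1})^p-(2^{p-1}-1)d^p.$$

Also $f(x_n)-f(x)$ has norm $h_{i-1}$ and finite support beyond $N$. So, for a fixed $c_1>0$, the number $\mu^p-c_1i^{-\beta p}$ is positive and its $p$th root is admissible for $i-1$. Iterating downwards from arbitrarily large $i$ shows that $\sum i^{-\beta p}<\infty$. Thus $\beta>1/p$.

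It remains to prove that $\beta\geqslant1/2$ when $p>2$. The 2-uniform smoothness of $\ell_p$ [**1**] gives

$$\|u+v\|+\|u-v\|\leqslant2\|u\|+(p-1)\|v\|^2/\|u\|,\qquad u\neq0.\tag{3.15}$$

Call $\|f(u)-f(u')\|/\|u-u'\|$ the *slope* of the pair $u,u'$. By (3.14), there is a pair in $K$ which contains $x_0$, has length $l_0<\delta/4$ and has slope $\Lambda_0>0$. Fix $c>0$ with $2(p-1)M'^2c\leqslant1$ and $3M'c\leqslant\Lambda_0$.

Suppose that a pair $u,u'$ of length $2r$ and slope $\Lambda\geqslant\Lambda_0$ has been constructed. Let $x$ be its midpoint and put $s=cr/\Lambda$. Apply (3.14) with $y$ equal to $s$ times a unit basis vector of large index. We obtain $x'$ with $\|x'-x\|\leqslant M's\leqslant r/3$ and

$$\|f(u)-f(x')\|+\|f(x')-f(u')\|\geqslant2r\Lambda+s .$$

By (3.15),

$$\|u-x'\|+\|x'-u'\|\leqslant\min\{2r+s/(2\Lambda),3r\}.$$

So one of the pairs $u,x'$ and $x',u'$ has slope at least $\Lambda+c/(6\Lambda)$, and we continue with that pair. Its length is between $1/3$ and $2/3$ of the previous length. In particular, all the points and balls used lie within $3l_0$ of $x_0$, so (3.14) remains applicable.

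After $i$ steps, the slope is at least $(ci/3)^{1/2}$ and the length is at least $3^{-i}l_0$. The log-Lipschitz condition bounds this slope by $O(i^\beta)$. Hence $\beta\geqslant1/2$. □

REMARK 3.9. Let $\beta(p)$ be the infimum of the exponents for which the conclusion of Theorem 3.4 holds. We have proved that

$$\max\{1/p,1/2\}\leqslant\beta(p)\leqslant1 .$$

Thus $\sup_p\beta(p)=1$. The value of $\beta(p)$ for fixed $p$ is left open.

## 4. *Applications*

Let $Y$ be a separable state space, let $U=\ell_p$ with $1<p<\infty$ be the control space, and take $K$, $f$ and $M$ as in Theorem 3.4. Consider the system

$$x'(t)=f(u(t))+g(t,x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x_0,\tag{4.1}$$

where $g$ is continuous and

$$\|g(t,x,u)-g(t,\tilde x,\tilde u)\|\leqslant l_1\|x-\tilde x\|+l_2\|u-\tilde u\|.$$

Given $T'\in(0,T]$ and $u\in K$, let $\Phi(u)$ be the state at time $T$ produced by the control which is 0 on $[0,T-T')$ and $u$ on $[T-T',T]$.

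THEOREM 4.1. *Suppose that $l_2M<1$, and choose $T'$ so small that $\gamma:=(1+l_2M)e^{l_1T'}-1<1$. Then*

$$\Phi(K\cap B_U(u,r))\supset B_Y(\Phi(u),(1-\gamma)T'r/M)\quad\text{for all }u\in K,\ r>0 .$$

*In particular,* (4.1) *is exactly controllable by $K$-valued controls with one switch.*

*Proof.* By Gronwall's inequality, $\Phi$ is continuous. Fix $u\in K$ and $y\in Y$, and let $u_\lambda=u+\lambda\Gamma(u)y/T'\in K$. Then $f(u_\lambda)-f(u)=\lambda y/T'+o(\lambda)$. Let $D(s)$ be the difference of the two corresponding trajectories at time $T-T'+s$. We have

$$\|D(s)\|\leqslant c+l_1\int_0^s\|D\|,\qquad c=\lambda(1+l_2M)\|y\|+o(\lambda).$$

Hence $\|D(s)\|\leqslant ce^{l_1s}$, and

$$\|D(T')-\lambda y\|\leqslant\lambda l_2M\|y\|+c(e^{l_1T'}-1)+o(\lambda)=\lambda\gamma\|y\|+o(\lambda).$$

Thus $\Gamma(u)/T'$ is a $K$-valued $\gamma$-G inverse derivative of $\Phi$, bounded by $M/T'$, and Lemma 2.3 applies. □

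REMARK 4.2. Suppose that $Y$ is not reflexive. Then no linear system $x'+Ax=Bu$, where $-A$ generates a strongly continuous semigroup and $B:U\to Y$ is bounded, is exactly controllable by controls in $L^2(0,T;U)$, even without a constraint. Otherwise $Y$ would be a linear quotient of a reflexive space. So in this case Theorem 4.1 cannot be obtained by comparison with a controllable linear system, which is the method of [**6**, Section 4].
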